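# Fair Multi-Objective Constraint Optimization beyond Guards: Flows, Petals, and Tractability Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The computation of MAX-MIN and LEXMAX-MIN solutions to CSP instances with several valuation functions is studied under structural restrictions. Both problems are known to be tractable on instances that are guarded via hypertree decompositions of bounded width. Strictly larger islands are identified here by means of three measures: a width $\omega$, a flow number $\lambda$, and a petal number $\nu$. MAX-MIN is shown to be polynomial when $\omega$ and $\lambda$ are bounded. LEXMAX-MIN with additive functions is polynomial when $\nu$ is bounded as well. For recursively enumerable classes of bounded arity or bounded $\omega$, and assuming FPT $\neq$ W[1], the first condition is also necessary, and so is the second if the class is closed under minors. In particular, the two notions of fairness have different tractability frontiers unless P = NP.

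## 1 Introduction

When a solution to a constraint problem has to serve several agents, it is natural to maximize the value obtained by the worst-off agent (MAX-MIN). Ties can then be broken in favor of the second worst-off agent, and so forth (LEXMAX-MIN). Greco and Scarcello [2013] introduced a general framework for these problems and showed that they are NP-hard even on acyclic instances. Their main positive result (Theorem 4.6 and Corollary 4.10 there) concerns *guarded* instances. Both problems are polynomial if some hypertree decomposition of bounded width has, for each function, a bag separating its domain from the domains of all the other functions. This requirement fails in quite simple scenarios.

**Example 1.1.** A city chooses a general policy $Z$ and a project $X_i$ for each of its $n$ districts, subject to a constraint on each pair $\{Z,X_i\}$. District $i$ has a valuation $g_i$ that depends on $X_i$. The treasury has a valuation $f$ that adds up one contribution from each project. A guard for $f$ must contain every $X_i$, and hence requires width $n$. Nevertheless, we shall see that both problems are polynomial here.

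Now let each district host a second agent, whose valuation $h_i$ also depends on $X_i$. Then MAX-MIN remains polynomial, whereas LEXMAX-MIN becomes NP-hard. ◁

Other structural approaches do not cover such instances. The decompositions of Abo Khamis *et al.* [2020] for queries with additive inequalities place all variables of an inequality in two adjacent bags. Treewidth-based algorithms for weight constraints [Pichler *et al.*, 2014] and for fair allocation [Chiarelli *et al.*, 2023] need small weights to run in polynomial time. For plain CSPs of bounded arity the structural frontier is known [Grohe, 2007], but we are not aware of a counterpart for fair optimization.

We provide one, based on the hypergraph in which each function is a vertex joined to the variables of its domain. Let $\omega$ be the fractional hypertree width of this hypergraph. Let $\lambda$ be the largest flow between two functions, and $\gamma$ the largest flow from one function to all the others. Let $\nu$ count the separate regions that link one function to two further ones. Our results are as follows.

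► MAX-MIN is polynomial if $\omega$ and $\lambda$ are bounded, and LEXMAX-MIN is polynomial if $\omega$ and $\gamma$ are bounded (Theorem 4.5). This holds for any arity, for weights in binary, and for all aggregation operators of the framework whose values can be computed in polynomial time. The guarded classes of Greco and Scarcello satisfy both conditions (Theorem 4.1).

► For additive functions, LEXMAX-MIN is polynomial as soon as $\omega$, $\lambda$, and $\nu$ are bounded (Theorem 4.8). A function may now compete with arbitrarily many others through disjoint parts of the instance.

► These conditions are tight. Assume FPT $\neq$ W[1], and consider a recursively enumerable class of bounded arity or bounded $\omega$. Then MAX-MIN is polynomial *only if* $\omega$ and $\lambda$ are bounded. If the class is closed under minors, additive LEXMAX-MIN is polynomial *only if* $\nu$ is bounded too (Corollary 4.9).

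## 2 Formal Framework

**Constraints and Decompositions.** A CSP instance has a set $V$ of variables and a set $E$ of *scopes*, which are nonempty subsets of $V$ that together cover $V$. For each scope, at most $N$ allowed assignments are listed, where $N\ge2$. The *arity* is the largest size of a scope, and $H=(V,E)$ is the constraint hypergraph. For $U\subseteq V$, let $\mathrm{Sol}(U)$ consist of the assignments to $U$ that agree, for every scope $e$, with some allowed assignment on $e\cap U$. The *solutions* are the members of $\mathrm{Sol}(V)$.

Two vertices of a hypergraph are adjacent if they share a hyperedge. For a vertex set $U$, let $\rho^*(U)$ be the least total of a nonnegative weighting of the hyperedges that gives weight at least 1 to every vertex of $U$. A *decomposition* is a tree whose nodes $t$ carry bags $B_t$ of vertices, such that each hyperedge lies in a bag and the bags containing any given vertex form a subtree. Its *width* is $\max_t\rho^*(B_t)$, and the least possible width is the *fractional hypertree width*. We use two known results.

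- **(F1)** $\mathrm{Sol}(U)$ has at most $N^{\rho^*(U)}$ members and can be listed in time $\|I\|^{\rho^*(U)+O(1)}$, where $\|I\|$ is the input size [Grohe and Marx, 2014].
- **(F2)** For fixed $c\ge1$, given a hypergraph of fractional hypertree width at most $c$, a decomposition of width $O(c^3)$ can be found in polynomial time [Marx, 2010].

**Fair Optimization** (see [Greco and Scarcello, 2013]). An instance also has a nonempty set $L$ of *valuation functions*. Each $f\in L$ has a nonempty domain $\mathrm{dom}(f)\subseteq V$, listed weights $w_f(X,u)$, and an operator $\oplus$. The operator is commutative and associative, has an identity, and distributes over $\max$. It is therefore monotone. For a possibly partial assignment $\theta$, the value $f(\theta)$ is the $\oplus$-aggregate of $w_f(X,\theta(X))$ over the assigned variables of $\mathrm{dom}(f)$.

We assume that all these values are rationals of polynomial encoding length, computable in polynomial time. An instance is *additive* if every operator is $+$.

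MAX-MIN asks for a solution $\theta$, if one exists, that maximizes $\min_{f\in L}f(\theta)$. LEXMAX-MIN asks for one with the lexicographically largest *profile*, that is, non-decreasingly sorted vector of values. Of two profiles of equal length, the larger has fewer copies of the least number whose multiplicities differ. Hence:

- **(F3)** Raising an entry strictly improves a profile. Adding the same entries to two profiles does not change their comparison.

**Structural Measures.** The *scheme* of an instance consists of $H$ and the family of domains.

**Definition 2.1.** The *interaction hypergraph* $H^+$ has vertex set $V\cup L$. Its hyperedges are the scopes and the pairs $\{f,X\}$ with $X\in\mathrm{dom}(f)$. We write $G$ for its adjacency graph and $\omega$ for its fractional hypertree width. □

Functions are pairwise non-adjacent. Thus a set with $\rho^*\le k$ in $H^+$ contains at most $k$ functions. Its variables have $\rho^*\le k$ in $H$, since the weight of a pair $\{f,X\}$ can be moved to a scope containing $X$.

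The next definition adapts the hypergraph flows of Marx [2013]. Only scopes have capacities, and paths may pass through functions freely.

**Definition 2.2.** A *packing* of a finite family of subgraphs of $G$ is a nonnegative weighting in which the members meeting any one scope have total weight at most 1. For $M\subseteq L\setminus\{f\}$, let $\mathrm{flow}(f,M)$ be the largest total weight of a packing of paths from $f$ to $M$. Set
$$\lambda=\max_{f\ne g}\mathrm{flow}(f,\{g\}),\qquad \gamma=\max_f\mathrm{flow}(f,L\setminus\{f\}),$$
with $\lambda=0$ if $|L|=1$. □

**Definition 2.3.** A *petal* of $f$ is a connected vertex set of $G-f$ that contains a variable of $\mathrm{dom}(f)$ and at least two functions. Petals are *apart* if they are pairwise disjoint and no scope meets two of them. The largest number of petals of a single function that are apart is denoted by $\nu$. □

Clearly $\lambda\le\gamma$. Each petal supplies a path from $f$ to another function, so $\nu\le\gamma$ as well.

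**Example 2.4.** In both versions of Example 1.1 we have $\omega\le2$, using the bags $\{f,Z,X_i\}$ and one pendant bag per district agent. Also $\lambda=1$, since every path from an agent of district $i$ meets $X_i$. In the first version $\nu\le1$, because every petal of $f$ contains $Z$ and every petal of $g_i$ contains $X_i$. In the second, the sets $\{X_i,g_i,h_i\}$ show that $\nu\ge n$. ◁

**Complexity Setting.** A problem *on* a class $\mathcal C$ of schemes is its restriction to the instances whose scheme is in $\mathcal C$, up to renaming. In parameterized statements, the parameter is the size of the scheme.

## 3 Sources of Intractability

### 3.1 Bad News from Widths and Flows

We give two reductions from $k$-CLIQUE, which is W[1]-hard [Downey and Fellows, 1995]. Both pack many equations into the digits of a single one, a familiar device (see, e.g., [Abboud *et al.*, 2014]). A valuation function only supplies an inequality, so we route information along closed walks to make all inequalities tight.

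A *ring* is a closed walk in $G$ that contains a variable and visits no function twice. Suppose that each of the bits $x_1,\dots,x_m$ has been assigned a ring. Let the value of a variable $X$ be a tuple that holds one *copy* $X[j]$ of every bit $x_j$ whose ring visits $X$. Let each constraint require that copies of the same bit within its scope agree. For $h\in L$, put
$$D_h=\sum_j 2^j\,\bigl(X_j[j]-Y_j[j]\bigr).$$
The sum ranges over the bits whose ring visits $h$, and $X_j$ and $Y_j$ precede and follow $h$ on that ring. Thus $D_h$ is an additive function on $\mathrm{dom}(h)$.

**Lemma 3.1.** *In every solution, $\sum_hD_h=0$. Moreover, all $D_h$ vanish if and only if, for each bit, all its copies agree.*

*Proof.* Consecutive variables of a ring share a scope, so the terms of each bit cancel around its ring. A sum $\sum_j2^jd_j$ with $d_j\in\{-1,0,1\}$ vanishes only if every $d_j$ does, as one sees from the least $j$ with $d_j\neq0$. Hence $D_h=0$ says exactly that no bit changes across $h$. □

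**Theorem 3.2.** *Additive* MAX-MIN *is* W[1]*-hard on every recursively enumerable class with bounded arity and unbounded $\omega$.*

*Proof.* Let an $n$-vertex graph and $k\ge2$ be given. Since $\omega\le\mathrm{tw}(G)+1$, the graphs $G$ of the class have unbounded treewidth. By the excluded grid theorem [Robertson and Seymour, 1986], they contain subdivisions of arbitrarily large walls.

A large enough wall has disjoint cycles $A_1,\dots,A_k$ bounding rows of bricks, and disjoint cycles $C_1,\dots,C_k$ bounding columns, such that every $A_i$ meets every $C_j$. Enumerate the class until such a subdivided wall is found. Its maximum degree is 3, so $A_i$ and $C_j$ share an edge, and hence a variable.

Let each of the $2k$ cycles carry the $\lceil\log_2 n\rceil$ bits of a vertex name. At a variable shared by $A_i$ and $C_j$, require the two names to be equal if $i=j$ and adjacent if $i\ne j$. This requirement is added to any constraint on that variable. Give each function $h$ the value $D_h$.

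By Lemma 3.1, a solution with no negative value exists exactly if there is a $k$-clique. For arity $r$, a scope meets at most $2r$ of the cycles, so every relation has size $n^{O(r)}$. □

For flows, no bound on the arity is needed. A *double path* between $f$ and $g$ is a pair of $f$–$g$ paths that share no function other than $f$ and $g$. Such a pair forms a ring.

**Lemma 3.3.** *If $\lambda\ge4q$, then there are functions $f\neq g$, a packing $z$ of double paths between them, scopes $e_1,\dots,e_q$, and disjoint families $\mathcal R_1,\dots,\mathcal R_q$ of these double paths, such that $z(\mathcal R_i)\ge1/2$ and all members of $\mathcal R_i$ meet $e_i$.*

*Proof.* Take a packing of weight $\lambda$ of paths between two functions $f$ and $g_0$. By shortcutting, we may assume that the paths are chordless. Cut them at their functions into *segments*. Let $\Gamma$ be the multigraph on $L$ with one edge per segment, whose capacity is the weight of the corresponding path. A chordless path meets a scope in at most one segment. Therefore:

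$(*)$ The segments meeting any one scope have total capacity at most 1.

In $\Gamma$ there is an acyclic $f$–$g_0$ flow of value $\lambda$. Decompose it into paths and order its nodes topologically. Let $g$ be the first node after $f$ that lies on paths of total weight $a>\lambda/2$. It exists because $g_0$ qualifies.

Truncate at $g$ the paths through $g$. The other paths have weight $\lambda-a<a$. Continue them from $g_0$ back to $g$ along the discarded tails, and remove cycles. This gives an $f$–$g$ flow of value $\lambda$ within the capacities. Every node other than $f$ and $g$ carries at most $\lambda/2$: nodes before $g$ lie on no tail, and nodes after $g$ lie only on the continued paths.

Scaled by $2/\lambda$, this is a flow of value 2 that respects unit capacities on inner nodes. By the integrality of network flows, it is a convex combination of integral such flows. Each of these contains two $f$–$g$ paths of $\Gamma$ with no common inner node. Expanding their segments and shortcutting yields a double path. Scaling back and using $(*)$, we obtain a packing of double paths of weight $\lambda/2$.

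Now let $z$ be a *maximum* packing of double paths between $f$ and $g$, of weight $\ell\ge2q$. Suppose that $e_1,\dots,e_i$ have been chosen, with $i<q$. The double paths avoiding these scopes have weight at least $\ell-i>\ell/2$. Some scope meets a subfamily of them of weight more than $1/2$, for otherwise doubling their weights would give a packing heavier than $z$. Take this scope as $e_{i+1}$ and this subfamily as $\mathcal R_{i+1}$. □

**Theorem 3.4.** *Additive* MAX-MIN *is* W[1]*-hard on every recursively enumerable class with unbounded $\lambda$.*

*Proof.* Given an $n$-vertex graph and $k\ge2$, let $q=\binom k2$. Find a scheme with $\lambda\ge4q$, together with the objects of Lemma 3.3. This takes time depending only on $k$. Let $p$ be the number of double paths of positive weight.

For each pair $a<b$ of indices in $\{1,\dots,k\}$, create a *slot* of $\beta=2\lceil\log_2n\rceil$ bits. It is meant to hold the names of the $a$-th and $b$-th clique vertices. Distribute the bits of the $i$-th slot over the rings of $\mathcal R_i$, giving at most $\lceil2\beta z(R)\rceil$ bits to each ring $R$. Then $e_i$ contains a copy of every bit of this slot, and we let its constraint also require that the two names be adjacent. Any scope contains copies of at most $2\beta+p$ different bits, so every relation has size $O(2^pn^4)$.

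It remains to make the names for a given index agree across slots. This is a list of bit equalities $x_{j(t)}=x_{j'(t)}$, which is equivalent to the single equation
$$\sum_j a_jx_j:=\sum_t2^t\bigl(x_{j(t)}-x_{j'(t)}\bigr)=0 .$$
For each bit $x_j$, fix one of the two $f$–$g$ paths of its ring. A function $h$ on this path receives the term $a_jY[j]$ if a variable $Y$ follows it, and the term $-a_jX[j]$ if a variable $X$ precedes it. Let $A_h$ be the total received by $h$. In every solution $\sum_hA_h=0$ by cancellation, and $|A_h|<K:=1+\sum_j|a_j|$. Give $h$ the value $KD_h+A_h$.

The values sum to zero. If none is negative, then all vanish, and so $D_h=A_h=0$ for every $h$. By Lemma 3.1 all copies agree. Then $A_f=\sum_ja_jx_j=0$, and the slots describe a clique. Conversely, encoding a clique makes every value zero. □

### 3.2 Bad News from Petals

A *minor* of a scheme is obtained by repeatedly deleting a variable, deleting a function, removing a variable from a domain, or identifying two variables that share a scope. Empty scopes and functions with empty domain are dropped.

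We consider two families of schemes. In both, all scopes are singletons, $\mathrm{dom}(f)=\{X_1,\dots,X_n\}$, and there are functions $g_i,h_i$ for $1\le i\le n$.

- In $S^1_n$, we have $\mathrm{dom}(g_i)=\mathrm{dom}(h_i)=\{X_i\}$.
- In $S^2_n$, we have $\mathrm{dom}(g_i)=\{X_i,Y_i\}$ and $\mathrm{dom}(h_i)=\{Y_i\}$.

In both families $G$ is a tree and $\omega=\lambda=1$.

**Theorem 3.5.** *Additive* LEXMAX-MIN *is* NP*-hard on $\{S^1_n\}_{n\ge1}$, on $\{S^2_n\}_{n\ge1}$, and on every minor-closed class with unbounded $\nu$.*

*Proof.* We reduce from 3-DIMENSIONAL MATCHING [Garey and Johnson, 1979]. We are given triples $(i,p,q)$ with $1\le i,p\le n<q\le2n$. One triple must be picked for each $i$, so that every $p$ and every $q$ is used once.

On $S^1_n$, let $X_i$ range over the pairs $(p_i,q_i)$ available to $i$, and set $h_i=p_i$ and $g_i=q_i$. With $B=n+1$, put
$$\mu=\sum_{i=1}^n\bigl(B^{2n-p_i}+B^{2n-q_i}\bigr),\qquad \mu_0=\sum_{j=1}^{2n}B^{2n-j},\qquad f=(2n+1)(\mu-\mu_0+1).$$
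The constant term of $f$ is absorbed into the weights of $X_1$. The base-$B$ digits of $\mu$ are the multiplicities of $1,\dots,2n$ among the chosen numbers. We compare the profile with $u=(1,2,\dots,2n+1)$.

- If $\mu<\mu_0$, then $f\le0$, so the profile is worse than $u$.
- If $\mu>\mu_0$, then $f>2n+1$, and the least $j$ whose multiplicity is not 1 occurs at least twice. The profile starts with $1,\dots,j,j$ and is worse than $u$.
- If $\mu=\mu_0$, then the choice is a matching and the profile is $u$.

Hence the optimal profile is $u$ exactly if a matching exists.

On $S^2_n$, keep $X_i$ and $f$, and let $Y_i$ range over $\{1,\dots,n\}$. Set $h_i=Y_i$ and $g_i=q_i+2n(p_i-Y_i)$. The smaller of these two values is $p_i$ if $Y_i=p_i$, and is below $p_i$ otherwise. By (F3), every optimal solution has $Y_i=p_i$, so the preceding analysis applies.

Finally, take a scheme in which $f$ has $2n$ petals that are apart. Delete everything except $f$ and these petals, and remove the domain incidences between different petals. Identify adjacent variables until all scopes are singletons. The petals remain connected and disjoint.

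In each petal, pick a variable $X\in\mathrm{dom}(f)$. If $X$ is adjacent to two functions of the petal, keep just these three vertices. Otherwise $X$ is adjacent to exactly one such function $g$, and by connectivity the petal contains a path $g,Y,h$ with $Y\ne X$. Keep just $X,g,Y,h$, and remove $Y$ from $\mathrm{dom}(f)$. One of the two cases occurs $n$ times, so $S^1_n$ or $S^2_n$ is a minor. A minor-closed class with unbounded $\nu$ therefore contains infinitely many members of one family, and hence that entire family. □

## 4 Islands of Tractability

### 4.1 From Guards to Flows

We first locate the known islands. Suppose that an instance is guarded via hypertree width $k$ in the sense of [Greco and Scarcello, 2013]. Then $H$ has a decomposition $(T,(B_t))$ in which each bag is covered by $k$ scopes. Moreover, each $f$ has a node $t_f$ such that no component of $H-B_{t_f}$ meets both $\mathrm{dom}(f)$ and the domain of another function.

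**Theorem 4.1.** *Every instance guarded via hypertree width $k$ has $\gamma\le k$ and $\omega\le9k+4$. In particular, $\lambda,\nu\le k$.*

*Proof.* A path from $f$ must meet $B_{t_f}$ before it reaches another function. This bag is covered by $k$ scopes, so $\gamma\le k$.

For $\omega$, we use the robber and marshals game. Marshals occupy hyperedges, and the robber runs along paths that avoid the vertices occupied both before and after their move. If a hypergraph has a decomposition whose bags are covered by $m$ hyperedges, then $m$ marshals win. Conversely, if $m$ marshals win, there is a decomposition whose bags are covered by $3m+1$ hyperedges [Adler *et al.*, 2007]. So it suffices to win on $H^+$ with $3k+1$ marshals.

We claim that if a component $K$ of $G-B_t$ contains at least two functions, then all nodes $t_f$ with $f\in K$ lie in one component of $T-t$. Indeed, let a component $C$ of $H-B_t$ meet the domains of two functions $f$ and $g$. The bags meeting $C$ lie in one component $T'$ of $T-t$. If $t_f\notin T'$, then $C$ avoids $B_{t_f}$, contrary to guardedness. Thus $t_f,t_g\in T'$, and the claim follows by chaining along paths in $K$.

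The marshals start by covering any bag $B_t$. While the robber's component of $G-B_t$ contains two functions, let $s$ be the neighbor of $t$ in the direction given by the claim, and cover $B_s$ as well. If the robber's component of $G-(B_t\cup B_s)$ contains at most one function, stop. Otherwise, keep only $B_s$ covered and continue from $s$. The robber's component then contains functions $f$ with $t_f$ on the side of $s$, so by the claim the next step does not return to $t$.

The process therefore ends, with at most $2k$ marshals confining the robber to a component with at most one function. One more marshal blocks that function. The robber is now confined to $H$, where the remaining $k$ marshals win. □

### 4.2 Recombining Partial Solutions

A dynamic program over $H^+$ must keep track of partial values of functions, and these can be exponentially many. We show that small flows allow all but polynomially many to be discarded.

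The first tool is a variant of the rounding theorem of Marx [2013, Section 5]. Our proof follows his idea of grouping vertices by scale and offset.

**Lemma 4.2.** *Let $b:2^V\to\mathbb R$ be monotone and submodular, with $b(\emptyset)=0$ and $b(e)\le1$ for all scopes $e$. Then some $S\subseteq V$ meets all paths from $f$ to $M$ and satisfies $b(S)\le16\,\mathrm{flow}(f,M)$.*

*Proof.* By linear programming duality, there are weights $y_e\ge0$ with total $\mathrm{flow}(f,M)$ such that the scopes meeting any $f$–$M$ path have weight at least 1. Put $x(X)=\sum_{e\ni X}y_e$ for variables, and $x(g)=0$ for functions. We consider only vertices reachable from $f$. Let $d(v)$ be the least sum of $x$ over the vertices of an $f$–$v$ path, and let $I_v=[d(v)-x(v),d(v)]$.

Adjacent vertices have intersecting intervals. The intervals along any $f$–$M$ path therefore cover $[0,1]$. As they are closed and finitely many, those of positive length already do so.

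For each variable with $x(X)>0$, let $s(X)$ be the integer power of 2 with $x(X)\le s(X)<2x(X)$. Order these variables by non-increasing $s$. The *cells* of $X$ are the intervals $[i\,s(X),(i+1)s(X))$, for $i\in\mathbb Z$, that contain a point within distance $2s(X)$ of $I_X$. The *color* of such a cell is $i\bmod 8$. For $r\in[0,1)$, let $S_r$ be the set of variables with a cell containing $r$. Every $S_r$ meets all $f$–$M$ paths.

For a cell $J$ of $X$, let $A(X,J)$ be the set of earlier variables having a cell that contains $J$. Put
$$\delta(X,J)=b(A(X,J)\cup\{X\})-b(A(X,J)).$$
If $r\in J$, then $A(X,J)\subseteq S_r$. Adding the variables of $S_r$ in order, submodularity gives $b(S_r)\le\sum_{(X,J):\,r\in J}\delta(X,J)$. Hence
$$\int_0^1b(S_r)\,dr\;\le\;\sum_{(X,J)}2x(X)\,\delta(X,J)\;=\;2\sum_ey_e\sum_{(X,J):\,X\in e}\delta(X,J).\tag{1}$$

Fix a scope $e$ and a color. Let $X,Y\in e$ have cells $J,J'$ of this color, and choose $p\in I_X\cap I_Y$. All points of $J$ are within distance $4s(X)$ of $p$.

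- If $s(Y)=s(X)$, then $J$ and $J'$ lie in a common interval of length $8s(X)$, so $J=J'$. In particular, a variable has at most one cell of each color.
- If $s(Y)>s(X)$, then $4s(X)\le2s(Y)$, so the dyadic interval of length $s(Y)$ containing $J$ is a cell of $Y$.

Thus $A(X,J)$ contains every earlier variable of $e$ that has a cell of this color. By submodularity and monotonicity, the terms of this color in the inner sum of (1) add up to at most $b(e)\le1$. The right side of (1) is therefore at most $16\sum_ey_e$, and some $S_r$ is as required. □

For $\theta,\theta'\in\mathrm{Sol}(U)$, let $\Delta$ be the set of variables on which they differ. Call the components of $G[\Delta\cup L]$ their *blocks*. Suppose that we follow either $\theta$ or $\theta'$ on each block, and keep the common values elsewhere. The result is again in $\mathrm{Sol}(U)$, because a scope meets at most one block. Moreover, on the domain of each function, it coincides with the assignment followed on that function's block.

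This operation is the *partition crossover* of evolutionary computation [Tinós *et al.*, 2015]. An entropy argument in the style of [Grohe and Marx, 2014] shows that every large table admits a useful crossover.

**Lemma 4.3.** *Let $\mathrm{flow}(f_i,M_i)\le c$ for $1\le i\le q$. Every $\mathcal P\subseteq\mathrm{Sol}(U)$ with $|\mathcal P|>N^{16qc}$ has two distinct members such that, for all $i$, the block of $f_i$ contains no function of $M_i$.*

*Proof.* Choose $\theta\in\mathcal P$ uniformly at random, and let $b(A)$ be the base-$N$ entropy of $\theta|_{A\cap U}$. This function satisfies the hypotheses of Lemma 4.2. Let $S$ be the union of the $q$ sets given by that lemma. Then $b(S)\le16qc<\log_N|\mathcal P|$, so two distinct members of $\mathcal P$ agree on $S\cap U$. For these two, $G[\Delta\cup L]$ avoids $S$ and so contains no $f_i$–$M_i$ path. □

**Lemma 4.4.** *For every fixed $c$, the following tasks are feasible in polynomial time.*

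*(a) The input is an instance with $\omega,\lambda\le c$, a set $Q$ of at most $c$ functions, and a lower threshold for each function outside $Q$. Compute a set $\mathcal T$ of solutions meeting the thresholds such that, for every solution $\theta$ meeting them, some $\theta'\in\mathcal T$ has $f(\theta')\ge f(\theta)$ for all $f\in Q$.*

*(b) Solve* LEXMAX-MIN *on an instance with $\omega,\gamma\le c$.*

*Proof.* In case (b), put $Q=\emptyset$. By (F2), compute a decomposition of $H^+$ of bounded width. Make it rooted and binary, with an empty root bag, and then add $Q$ to all bags. Let $k$ bound the resulting width.

For a node $t$, let $U_t$ be the set of variables in the bags of its subtree. Call those outside $B_t$ *inner*. A function is *open* at $t$ if it lies in $B_t$. It is *closed* at $t$ if it occurs in the subtree but not in $B_t$, in which case its domain lies in $U_t$.

In case (a), a member of $\mathrm{Sol}(U_t)$ is *admissible* if all closed functions meet their thresholds. In case (b), every member is admissible. We say that $\theta'$ *dominates* $\theta$ at $t$ if:

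1. they agree on $B_t\cap V$;
2. every open function, evaluated on the inner variables only, is at least as large under $\theta'$ as under $\theta$;
3. in case (b), the profile of the closed functions is at least as good under $\theta'$ as under $\theta$.

This relation is transitive. From the leaves up, we compute tables $\mathcal T_t$ of admissible assignments such that every admissible assignment is dominated by a member of $\mathcal T_t$. The root table then answers both tasks.

*Combining.* Form all consistent unions of a member of $\mathrm{Sol}(B_t\cap V)$ with one member of each child's table, and keep the admissible ones. Each union is in $\mathrm{Sol}(U_t)$, since for every scope $e$ the set $e\cap U_t$ lies in a bag of the subtree.

To see that these unions suffice, let $\theta$ be admissible at $t$, and let $s$ be a child. Overwrite $\theta|_{U_s}$ with a member of $\mathcal T_s$ that dominates it. Only inner variables of $s$ change. They occur neither in $B_t$ nor in the other child's subtree, and only functions open or closed at $s$ depend on them. The open ones do not lose, by monotonicity. The closed ones still meet their thresholds in case (a), and have a profile at least as good in case (b). By (F3), the new assignment is admissible and dominates $\theta$ at $t$. Doing this for each child produces one of the unions.

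*Reducing.* Call two members of the table *mergeable* if they agree on $B_t\cap V$ and the block of each open function contains no other open function in case (a), or no other function at all in case (b).

Replace a mergeable pair by a single crossover. On the block of an open function, follow the member that is better for this function in condition 2. On all remaining blocks, follow one and the same member, namely in case (b) the one that is better in condition 3. The crossover is admissible and dominates both members. Repeat while a mergeable pair exists. Each step shrinks the table.

*Size.* A bag contains at most $k$ functions. In case (a), apply Lemma 4.3 to the pairs $(f,\{g\})$ of distinct open functions. In case (b), apply it to the pairs $(f,L\setminus\{f\})$ with $f$ open. A reduced table thus has at most $N^{16k^2c}$ members for each assignment to $B_t\cap V$. By (F1), there are at most $N^k$ such assignments. All steps therefore take polynomial time. □

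**Theorem 4.5.** *Fix $c$, and allow arbitrary operators as in Section 2.*

1. *On instances with $\omega,\lambda\le c$,* MAX-MIN *is solvable in polynomial time, and* LEXMAX-MIN *is solvable in time $|L|!\cdot\|I\|^{O(1)}$.*
2. *On instances with $\omega,\gamma\le c$,* LEXMAX-MIN *is solvable in polynomial time.*

*Proof.* Item 2 is Lemma 4.4(b). For item 1, Lemma 4.4(a) with $Q=\emptyset$ finds a solution meeting any given thresholds, if one exists. All values have numerators and denominators of at most $p$ bits, for a polynomial $p$, so distinct values differ by at least $2^{-2p}$. Hence $O(p)$ bisection steps maximize the minimum of any set of functions, subject to thresholds on the others. This solves MAX-MIN.

For LEXMAX-MIN we fix the profile one entry at a time, as is customary (see [Bouveret and Lemaître, 2009]). Try every ordering $f_1,\dots,f_m$ of $L$. For $j=1,\dots,m$, compute the maximum $v_j$ of $\min_{i\ge j}f_i$ subject to $f_i\ge v_i$ for all $i<j$.

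If the ordering sorts the values of an optimal solution, then by induction $v_j$ is the $j$-th entry of its profile. Indeed, that solution attains this entry, and a larger $v_j$ would give a better profile. The best of the final solutions is therefore optimal. □

### 4.3 Tractability with Few Petals

In the first version of Example 1.1 we have $\gamma=n$, so Theorem 4.5 does not give a polynomial algorithm for LEXMAX-MIN. The missing ingredient is bipartite matching.

**Lemma 4.6.** *Let a rational $a_0$ and nonempty lists $A_1,\dots,A_r$ of pairs of rationals be given. In polynomial time, one can choose pairs $(a_i,b_i)\in A_i$ that maximize the profile of $(a_0+\sum_{i=1}^ra_i,\;b_1,\dots,b_r)$.*

*Proof.* Scale all numbers to integers. We first decide whether some profile is componentwise at least a given sorted vector $u$. This holds exactly if the $r+1$ values can be assigned to distinct positions $j$, with each value at least the corresponding $u_j$.

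Try every position $p$ for the sum. Join list $i$ to position $j\ne p$ by an edge of weight $\max\{a:(a,b)\in A_i,\ b\ge u_j\}$, omitting the edge if there is no such pair. The attempt succeeds exactly if some perfect matching has weight at least $u_p-a_0$. This is an assignment problem [Kuhn, 1955].

Given the first entries $v_1,\dots,v_{j-1}$ of the optimal profile, the next one is the largest $z$ for which $(v_1,\dots,v_{j-1},z,\dots,z)$ is sorted and passes this test. It is found by binary search. The last successful test provides the pairs. □

The next lemma uses the standard packing and covering argument for tree decompositions [Robertson and Seymour, 1986].

**Lemma 4.7.** *Given $f$ and a decomposition of $H^+$ of width $k$, one can compute in polynomial time a set $Z\subseteq(V\cup L)\setminus\{f\}$ that meets all petals of $f$ and has $\rho^*(Z)\le3k\nu$.*

*Proof.* Make the decomposition rooted and binary, with an empty root bag. Let $Y_t$ be the set of vertices that occur in the subtree at $t$ but not in $B_t$. Whether a vertex set contains a petal can be tested by removing $f$ and inspecting the components.

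Start with $Z=\emptyset$. While some petal avoids $Z$, take a deepest node $t$ such that $Y_t\setminus Z$ contains a petal $P$. Add to $Z$ the bags of $t$ and of its children, except for $f$.

No petal that avoids the enlarged $Z$ can meet $Y_t\cup B_t$. Otherwise, being connected, it would lie inside $Y_s$ for a child $s$, contrary to the choice of $t$. Since $Y_t\cup B_t$ contains $P$ and all its neighbors, the petals chosen in different rounds are apart. So there are at most $\nu$ rounds. □

**Theorem 4.8.** *For every fixed $c$,* LEXMAX-MIN *is solvable in polynomial time on additive instances with $\omega,\lambda,\nu\le c$.*

*Proof.* Fix orders on the variables and on their values. These induce a lexicographic order on assignments, to which the words *earlier* and *earliest* refer. Suppose that a solution exists, and let $\theta^*$ be the earliest optimal one. For each $f\in L$ separately, Steps 1–3 compute a polynomial list $\mathcal K_f$ of assignments to $\mathrm{dom}(f)$ that contains $\theta^*|_{\mathrm{dom}(f)}$.

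*Step 1: Regions.* Obtain a decomposition of bounded width $k$ from (F2), and then $Z$ from Lemma 4.7. Put $W=Z\cap V$. Consider the components of $G-Z-f$ that meet $\mathrm{dom}(f)$. None of them is a petal, so each contains at most one function.

Call such a component a *satellite* if it contains a function and has no neighbor in $Z\cap L$. Let $R_1,\dots,R_r$ be the variable sets of the satellites, and $g_1,\dots,g_r$ their functions. Let $R_0$ collect the variables of the other components under consideration. Let $Q_i$ be the set of functions whose domain meets $R_i$. Then:

- $\mathrm{dom}(f)\subseteq W\cup R_0\cup\dots\cup R_r$;
- every scope meeting $R_i$ lies in $R_i\cup W$;
- for $i\ge1$, we have $Q_i=\{f,g_i\}$ and $\mathrm{dom}(g_i)\subseteq R_i\cup W$.

A function $g\in Z$ is adjacent to at most $\lambda$ of our components. Indeed, each of them provides an $f$–$g$ path, and no scope meets two of these paths. Since $|Z\cap L|\le3k\nu$, we get $|Q_0|\le1+3k\nu(1+\lambda)$, which is a constant.

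*Step 2: Options.* Consider each $\sigma\in\mathrm{Sol}(W)$. By (F1), these can be listed in polynomial time. An *extension* on $R_i$ is an assignment $\alpha$ to $R_i$ such that $\sigma\cup\alpha$ satisfies all constraints meeting $R_i$. Its *vector* is $(g(\alpha))_{g\in Q_i}$. For each componentwise maximal vector, call the earliest extension with that vector an *option*. If $R_0$ is empty, its only option is the empty assignment.

The extensions are the solutions of an instance with variables $R_i$ and functions $Q_i$, restricted to $R_i$. This instance has $\omega,\lambda\le c$, because decompositions restrict to it and its packings are packings in $G$. Lemma 4.4(a) with $Q=Q_i$ therefore lists all maximal vectors in polynomial time. To find the option for a vector, fix the variables in order, each to the first value for which the lemma shows that the vector is still attainable.

If $\sigma=\theta^*|_W$, then $\theta^*|_{R_i}$ is an option. To see this, note that substituting any extension for it gives a solution, and affects only the functions in $Q_i$. An extension with a larger vector would improve the profile, by additivity and (F3). An earlier extension with the same vector would give an earlier optimal solution.

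*Step 3: Candidates.* Skip $\sigma$ if some region has no option. Otherwise, for each option $\alpha_0$ on $R_0$, apply Lemma 4.6 with
$$a_0=f(\sigma\cup\alpha_0),\qquad A_i=\{(f(\alpha),\,g_i(\sigma\cup\alpha)):\alpha\text{ is an option on }R_i\}.$$
Among the optimal choices of options, find the one whose union $\alpha_1\cup\dots\cup\alpha_r$ is earliest. To do so, fix variables in order, delete the conflicting options, and test whether the optimum is preserved. Add the restriction of $\sigma\cup\alpha_0\cup\dots\cup\alpha_r$ to $\mathrm{dom}(f)$ to the list $\mathcal K_f$.

Consider the round with $\sigma=\theta^*|_W$ and $\alpha_0=\theta^*|_{R_0}$. Every choice of options on $R_1,\dots,R_r$ can be substituted into $\theta^*$, and only $f,g_1,\dots,g_r$ are affected. By (F3), the choice made by $\theta^*$ is optimal. By the definition of $\theta^*$, it is the earliest optimal choice. Hence $\theta^*|_{\mathrm{dom}(f)}\in\mathcal K_f$.

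*Step 4: Assembly.* As in [Greco and Scarcello, 2013], we finish by passing to unary functions. For each $f$, add a variable $Y_f$ ranging over $\mathcal K_f$. For each $X\in\mathrm{dom}(f)$, add a binary constraint stating that $Y_f$ agrees with $X$. Replace $f$ by the unary function that maps the value $\alpha$ of $Y_f$ to $f(\alpha)$.

The new constraint hypergraph is $H^+$. Attaching one bag for each unary function shows that the new instance has $\omega\le c$, and it has $\gamma\le1$ because its functions are unary. Theorem 4.5 thus solves it in polynomial time.

Every solution of the new instance restricts to an original solution with the same profile, and $\theta^*$ extends to a new solution. The computed solution is therefore optimal. If the original instance has no solution, then neither has the new one. □

By Examples 1.1 and 2.4, the islands of Theorem 4.5(1) and Theorem 4.8 contain acyclic classes that are not guarded via any bounded width. Together with Section 3, they yield the announced frontiers.

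**Corollary 4.9.** *Assume* FPT $\ne$ W[1]. *Let $\mathcal C$ be a recursively enumerable class of schemes that has bounded arity or bounded $\omega$.*

1. MAX-MIN *is polynomial on $\mathcal C$ if and only if $\omega$ and $\lambda$ are bounded on $\mathcal C$. The same condition characterizes fixed-parameter tractability, for both* MAX-MIN *and* LEXMAX-MIN.
2. *If $\mathcal C$ is minor-closed, then additive* LEXMAX-MIN *is polynomial on $\mathcal C$ if and only if $\omega$, $\lambda$, and $\nu$ are bounded on $\mathcal C$.*

*Proof.* Sufficiency follows from Theorems 4.5 and 4.8. Necessity follows from Theorems 3.2, 3.4, and 3.5, since every LEXMAX-MIN solution is a MAX-MIN solution and FPT $\neq$ W[1] implies P $\neq$ NP. □

The closure assumption in item 2 cannot simply be dropped. If each $S^1_n$ is padded with $|L|!$ isolated variables, then $\nu$ stays unbounded, while Theorem 4.5(1) gives a polynomial algorithm.

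## 5 Conclusion

We have extended the tractability of guarded instances to classes defined by widths, flows, and petals, and shown that the new conditions are tight in the cases covered by Corollary 4.9. Table 1 collects the results.

| Class of schemes | MAX-MIN | LEXMAX-MIN |
|---|---|---|
| $\omega,\gamma$ bounded (includes guarded) | in P [4.5] | in P [4.5] |
| $\omega,\lambda,\nu$ bounded | in P [4.5] | in P if additive [4.8] |
| $\omega,\lambda$ bounded, $\nu$ unbounded | in P [4.5] | FPT [4.5]; NP-hard if minor-closed [3.5] |
| $\lambda$ unbounded | W[1]-hard [3.4] | W[1]-hard [3.4] |
| $\omega$ unbounded, arity bounded | W[1]-hard [3.2] | W[1]-hard [3.2] |

Table 1: Summary of results. The last two rows refer to recursively enumerable classes.

Two cases are not settled here. The first is that of classes with bounded $\lambda$ in which both the arity and $\omega$ are unbounded. The second is whether Theorem 4.8 extends to arbitrary operators, since its proof uses strict monotonicity and weighted matching.
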